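\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\err}{\mathrm{err}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}
\title{Optimal rate and constant of random-walk Metropolis algorithms with many proposals for high-dimensional heavy-tailed targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For heavy-tailed normal scale mixtures in dimension $d$, Kamatani showed that the random-walk Metropolis algorithm needs at least $d^{2-\epsilon}$ iterations, whatever the increment distribution. We optimise over all algorithms that select the next state from $n$ random-walk proposals, with any joint law and any selection rule. The optimal rate is exactly $(d/\log(n+1))^2$ for reversible algorithms, and $d/\log(n+1)$ without reversibility. When $n\to\infty$ subexponentially we also find the optimal constant in the reversible case. One explicit multiple-try algorithm attains it, while isotropic normal increments do not even attain the rate.
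\end{abstract}

\section{Introduction}

The random-walk Metropolis (RWM) algorithm is a basic Markov chain Monte Carlo (MCMC) method for integration with respect to a target distribution $P^d(\dif x)=p^d(x)\dif x$ on $\R^d$. It is slow in high dimension, and a common remedy is to examine several candidates in parallel. From the current state $x$ one generates
\begin{align*}
x_i^*\leftarrow x+w_i\quad (i=1,\ldots,n),\qquad (w_1,\ldots,w_n)\sim\Gamma^d,
\end{align*}
and the next state is selected from $x,x_1^*,\ldots,x_n^*$. The multiple-try method of \citet{LLW} and the method of \citet{Tj} have this form. The user has to choose (a) the number $n$, (b) the joint increment distribution $\Gamma^d$ and (c) the selection rule.

For $n=1$ and product targets, \citet{RGG} found the best scale of normal increments. \citet{JR} showed that heavy-tailed increments help for heavy-tailed targets in fixed dimension. The work closest to ours is \citet{K14}, which optimises over all symmetric increments as $d\to\infty$. Its Theorem 3.2 states that for heavy-tailed normal scale mixtures the rate, that is, the required number of iterations, is at least $d^{2-\epsilon}$ for every $\epsilon>0$. Normal increments have the rate $d^2$ \citep{K20}.

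For $n>1$, \citet{BDM} and \citet{GMZ} studied scaling limits of particular rules for light-tailed targets, and \citet{CPW} and \citet{GHKM} studied the limit $n\to\infty$. \citet{PZ} treated arbitrary reversible rules. They proved that the spectral gap grows at most by the factor $n$. For well-conditioned log-concave targets and isotropic normal increments they also bounded it by a multiple of $(\log n+\log d)^2/d$. The latter bound does not cover heavy tails, where the bound of \citet{WY} for a stereographic variant leaves room for a gain polynomial in $n$. In the other direction, $k$ steps of RWM form one reversible step with $2^k-1$ proposals \citep{Br}. For the targets of \citet{K14}, these results leave the best gain anywhere between $\log n$ and $n$.

In this paper we determine it. Our results may be summarised as follows.

\begin{theorem}\label{thm:intro}
Let $P^d$ be a normal scale mixture whose mixing distribution has a continuous positive density. Let $n=n(d)\ge1$ satisfy $L:=\log(n+1)\le d$.
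\begin{enumerate}
\item[(i)] The optimal rate among reversible algorithms with $n$ proposals is $(d/L)^2$. An explicit multiple-try algorithm attains it.
\item[(ii)] Let $n\to\infty$ and $L=o(d)$. The least mean square error of a reversible algorithm for a test function $f$ after $T(d/L)^2$ iterations is asymptotically $\sigma_f^2/T$, as $d\to\infty$ and then $T\to\infty$, with $\sigma_f^2$ given by (\ref{eq:sigma}). The same algorithm attains this for every $f$. No reversible algorithm with $N_d(0,s_d^2I_d)$ increments has the rate $(d/L)^2$.
\item[(iii)] Let $L=o(d)$. If reversibility is not required, the optimal rate is $d/L$.
\end{enumerate}
\end{theorem}

\noindent
Thus $n$ proposals are worth $(\log n)^2$ steps of RWM. The normal increment is rate optimal for $n=1$, but not when $n\to\infty$. The optimal reversible algorithm uses only ratios of $p^d$ and has no parameter to be tuned to the target. The algorithm in (iii) uses the radial law of the target, and its role is to show that the bound is exact. Rates count iterations, so they describe parallel time. Proposals that are not translations can be faster; see \citet{K18}.

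For $n=1$, part (i) removes the $\epsilon$ from the theorem of \citet{K14}. The lower bounds hold for every non-degenerate mixing distribution. They rest on an idea of \citet{CPS}, who showed that a Metropolis step changes $\log p^d$ by $O(1)$ in mean square, and the lower bound in (i) for ordinary RWM could also be derived from their inequality. With $n$ proposals the change is at most $L+O(1)$. Most of our work is to show that a change of this size can be realised at almost every iteration, and that nothing else slows the chain down.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $N_d(\mu,\Sigma)$ for the normal distribution, and $x^\pm=\max\{\pm x,0\}$. For a stationary Markov chain $(\xi_m)$ we write
\[
(f,g)=\E[f(\xi_0)g(\xi_0)],\qquad \|f\|_2^2=(f,f),\qquad \Dir(g)=\tfrac12\E[(g(\xi_1)-g(\xi_0))^2].
\]
Throughout, $d\ge3$ and
\[
L=\log(n+1)\in[\log2,d],\qquad \delta=2L/d\in(0,2].
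\]
The letter $I$ denotes a compact interval. The constants $c_I,C_I>0$ do not depend on $d$, and inequalities containing them are asserted for all large $d$. We often omit the index $d$.

\section{Preliminary}

\subsection{Assumption on the target distribution}

Fix a probability measure $Q$ on $(0,\infty)$. Let $Y\sim Q$ and $X|Y\sim N_d(0,YI_d)$. The target $P^d$ is the law of $X$. Its density $p=p^d$ is finite and positive on $\R^d\setminus\{0\}$. The lower bounds on the rate need only that $Q$ is not a point mass. For the other results we use the following condition, which is weaker than Assumption 1 of \citet{K14}.

\begin{assumption}\label{ass}
$Q$ has a continuous and strictly positive density $q$ on $(0,\infty)$.
\end{assumption}

In this case $\rho(u)=e^uq(e^u)$ is the density of $\log Y$. We measure the distance from the origin by
\[
u(x)=-\frac2d\log p(x)-\log(2\pi e)=:\lambda_d(\|x\|^2/d).
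\]
A Laplace transform is smooth and log-convex, so $\lambda_d$ is smooth and concave on $(0,\infty)$. Its derivative is positive. Let $\zeta_d$ be its inverse, and set $U=u(X)$ and $Z=\|X\|^2/d$.

\begin{lemma}\label{lem:target}
For any $Q$, $U-\log Y\to0$ in probability. Under Assumption \ref{ass}, $\lambda_d\to\log$ and $\zeta_d\to\exp$ locally uniformly together with their first derivatives, and the density $\rho_d$ of $U$ converges to $\rho$ locally uniformly and in $L^1$.
\end{lemma}

\begin{proof}
If $\|x\|^2=dz$, then $p(x)=\int(2\pi y)^{-d/2}e^{-dz/(2y)}Q(\dif y)$, and the integrand is largest at $y=z$. We bound the integral from above by this maximum, and from below by restricting it to an interval. For $y$ in the support of $Q$ and $\epsilon>0$, this gives
\[
\log z\le\lambda_d(z)\le\log y+\epsilon+\frac{e^\epsilon z}{y}-1-\frac2d\log Q([e^{-\epsilon}y,e^\epsilon y]).
\]
Since $Z/Y\to1$ in probability, the choice $(y,z)=(Y,Z)$ proves the first claim.

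Under Assumption \ref{ass}, the choice $y=z$ gives $\lambda_d\to\log$ pointwise. For differentiable concave functions with a differentiable limit, pointwise convergence implies locally uniform convergence of the functions and their derivatives \citep[Theorems 10.8 and 25.7]{Ro}. The claim for $\zeta_d$ follows.

Finally, $\log Z$ is the sum of $\log Y$ and an independent variable with density $a_d\exp\{-\frac d2(e^v-1-v)\}$, where $a_d=O(\sqrt d)$ by Stirling's formula. Outside any neighbourhood of $0$ this density tends to $0$ uniformly and in $L^1$. As $\rho$ is continuous and integrable, the density of $\log Z$ tends to $\rho$ locally uniformly. The change of variable $U=\lambda_d(Z)$ gives the same for $\rho_d$, and Scheff\'e's lemma gives convergence in $L^1$.
\end{proof}

\subsection{Algorithms with $n$ proposals}

\begin{definition}\label{def:alg}
An algorithm with $n$ proposals is a stationary process $(X_m)_{m\ge0}$ with $X_0\sim P^d$ such that
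\[
X_m\in\{X_{m-1},\,X_{m-1}+W_{m,1},\ldots,X_{m-1}+W_{m,n}\}\qquad(m\ge1),
\]
where each increment $W_{m,i}$ is independent of $X_{m-1}$. It is reversible if $(X_m)$ is a stationary reversible Markov chain, or a component of one.
\end{definition}

The increments need not be symmetric or mutually independent, and the selection rule is arbitrary. Every stationary RWM algorithm is a reversible algorithm with one proposal. Write $U_m=u(X_m)$ and $Z_m=\|X_m\|^2/d$. The next lemma extends the estimate of \citet{CPS} to $n$ proposals. It does not use the form of $p$.

\begin{lemma}\label{lem:step}
Every algorithm with $n$ proposals satisfies $\E[(U_0-U_1)^+]\le3\delta$. If it is reversible, there is a random variable $V\ge0$ such that
\begin{equation}\label{eq:step}
|U_1-U_0|\le\delta(1+V/L),\qquad \E[V^2]\le4.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta=\log\{p(X_1)/p(X_0)\}$, so that $U_0-U_1=\delta\Delta/L$. By independence,
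\[
\E[e^\Delta]\le1+\sum_{i=1}^n\E\left[\frac{p(X_0+W_{1,i})}{p(X_0)}\right]=1+\sum_{i=1}^n\E\left[\int p(x+W_{1,i})\dif x\right]=e^L.
\]
Hence $\PP(\Delta>L+s)\le e^{-s}$ for $s\ge0$, and $\E[\Delta^+]\le L+1\le3L$. Under reversibility $-\Delta$ has the same law as $\Delta$. Then $V=(|\Delta|-L)^+$ satisfies $\PP(V>s)\le2e^{-s}$, which gives (\ref{eq:step}).
\end{proof}

\subsection{Consistency in high dimension}

A \emph{test function} is a bounded continuous $f:\R^k\to\R$ with $k$ fixed. We evaluate it at $k$ distinct coordinates of $x\in\R^d$, whose choice may depend on $d$, and write $f(x)$ for the result. The mean $P^d(f)$ depends neither on $d$ nor on the coordinates, and we always subtract it, so that $P^d(f)=0$. Set
\[
\err(f,M)=\E\left[\left(\frac1M\sum_{m=0}^{M-1}f(X_m)\right)^2\right].
\]
The following notion is that of \citet{K14}. Since $f$ is bounded, convergence in probability and in mean square are equivalent.

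\begin{definition}
A sequence of algorithms is weakly consistent with the rate $\alpha(d)\ge1$ if $\err(f,M(d))\to0$ for every test function $f$ whenever $M(d)/\alpha(d)\to\infty$.
\end{definition}

Let $f_\circ(u)=\E[f(e^{u/2}G)]$ with $G\sim N_k(0,I_k)$. Then $\E[f_\circ(\log Y)]=0$. By Lemma \ref{lem:target}, for bounded continuous $g$,
\begin{equation}\label{eq:cov}
\E[f(X)g(U)]\to\E[f_\circ(\log Y)g(\log Y)].
\end{equation}

\begin{lemma}\label{lem:frozen}
Let $g$ be bounded, continuous and non-decreasing, with $g(\log Y)$ not almost surely constant. Suppose that, along a subsequence of $d$,
\[
M/\alpha(d)\to\infty,\qquad \max_{m\le M}\E|g(U_m)-g(U_0)|\to0.
\]
Then the algorithm is not weakly consistent with the rate $\alpha(d)$.
\end{lemma}

\begin{proof}
Take $f(x)=\cos x_1-\E[e^{-Y/2}]$. By stationarity,
\[
\E[f(X_0)g(U_0)]=\E\left[\frac1M\sum_{m=0}^{M-1}f(X_m)g(U_m)\right]=\E\left[g(U_0)\frac1M\sum_{m=0}^{M-1}f(X_m)\right]+o(1).
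\]
By (\ref{eq:cov}), the left-hand side tends to the covariance of $e^{-Y/2}$ and $g(\log Y)$, which is strictly negative. So $\err(f,M)$ does not tend to $0$. Outside the subsequence we may take $M=\lceil d\alpha(d)\rceil$.
\end{proof}

\section{Main results}

\subsection{Optimal rate for reversible algorithms}\label{sec:rev}

We begin with the lower bound. For a reversible chain, the spectral theorem and the inequality $1-\lambda^m\le m(1-\lambda)$ on $[-1,1]$ give
\begin{equation}\label{eq:diffusive}
\E[(g(U_m)-g(U_0))^2]\le2m\,\Dir(g\circ u).
\end{equation}

\begin{proposition}\label{prop:lower}
Suppose that $Q$ is not a point mass. If a reversible algorithm with $n$ proposals is weakly consistent with the rate $\alpha(d)$, then $\liminf_{d\to\infty}\alpha(d)\delta^2>0$.
\end{proposition}

\begin{proof}
Suppose that $\alpha(d)\delta^2\to0$ along a subsequence. Then $M=\lceil\sqrt{\alpha(d)}/\delta\rceil$ satisfies $M/\alpha(d)\to\infty$ and $M\delta^2\to0$. For $g=\arctan$, (\ref{eq:step}) gives $2\Dir(g\circ u)\le\delta^2(1+2/L)^2\le16\delta^2$. By (\ref{eq:diffusive}), Lemma \ref{lem:frozen} applies, and this is a contradiction.
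\end{proof}

Next we construct the optimal algorithm. Set
\[
\tau=\frac13\max\left\{\frac1{\sqrt{1+L}},\frac Ld\right\},\qquad a=1-2\tau,\qquad b=1-\tau,
\]
so that $[a,b]\subset[1/3,1]$. Let $\nu$ be the uniform distribution on $[a,b]$. The increments are independent copies of
\[
W=\sqrt{2L}\,R\,\Theta,
\]
where $R$ is standard Cauchy with density $\kappa$, and $\Theta$ is independent of $R$ and uniform on the unit sphere. We will use only that $\kappa$ is even, bounded, continuous and positive. Let $\gamma$ be the density of $W$. Define the weight
\[
w(x,y)=\max\left\{1,\frac{p(y)}{p(x)}\right\}1_{\{aL\le|\log p(y)-\log p(x)|\le bL\}}.
\]
One step of \emph{Algorithm A} from the state $x$ is as follows.
\begin{enumerate}
\item Draw $y_i=x+W_i$ for $i=1,\ldots,n$ and set $S=\sum_iw(x,y_i)$. If $S=0$, stay at $x$. Otherwise select $y=y_i$ with probability $w(x,y_i)/S$.
\item Draw $x_i=y+W_i'$ for $i=2,\ldots,n$ and set $S'=w(y,x)+\sum_{i\ge2}w(y,x_i)$.
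\item Move to $y$ with probability $\min\{1,S/S'\}$. Otherwise stay at $x$.
\end{enumerate}
This is the multiple-try scheme of \citet{LLW}, with a locally balanced weight in the sense of \citet{Za} and \citet{GMZ}. The indicator forces every move to change $\log p$ by an amount comparable to the maximum in Lemma \ref{lem:step}.

Let $S_x$ and $S_y$ be independent sums of $n-1$ independent copies of $w(x,x+W)$ and $w(y,y+W)$, respectively. Off the diagonal, $(X_0,X_1)$ has the density $p(x)w(x,y)\gamma(y-x)A(x,y)$, where, for $w(x,y)>0$,
\[
A(x,y)=\E\left[\frac n{\max\{w(x,y)+S_x,\ w(y,x)+S_y\}}\right].
\]
This density is symmetric, so Algorithm A is reversible. Note that $A(x,y)$ depends only on $\|x\|$ and $\|y\|$.

For a pair $(x,y)$ we use the variables $u=u(x)$ and $t=(u(y)-u(x))/\delta$. The outward moves are those with $t\in[a,b]$, and for them $w(x,y)=1$. Put
\[
\Lambda(\dif x,\dif y)=\tau^{-1}p(x)\gamma(y-x)1_{\{t\in[a,b]\}}\dif x\dif y,\qquad J=\tau A\,\Lambda.
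\]
Thus $J$ is the law of $(X_0,X_1)$ restricted to outward moves. Let $k_d(u,t)$ be the density of $t$ when $x$ is fixed and $y=x+W$; it is computed below. In the variables $(u,t)$, the measure $J$ becomes $j_d(u,t)\dif u\,\nu(\dif t)$ with
\[
j_d=\tau A\rho_dk_d.
\]
For bounded $h:\R^d\to\R$, let $\bar h(v)$ be the average of $h$ over the sphere $\{u(x)=v\}$, and let $\bar h(v)=0$ if this set is empty. The measure $J$ is invariant under simultaneous rotations of $x$ and $y$. So reversibility and Jensen's inequality give
\begin{equation}\label{eq:form}
\Dir(h)=\int(h(y)-h(x))^2J(\dif x,\dif y)\ge\iint(\bar h(u+\delta t)-\bar h(u))^2j_d(u,t)\dif u\,\nu(\dif t).
\end{equation}
Sharp constants will be obtained in the regime
\begin{equation}\label{eq:regime}
n\to\infty,\qquad L/d\to0,
\end{equation}
in which $\delta\to0$ and $\tau\to0$.

\begin{lemma}\label{lem:flow}
Let Assumption \ref{ass} hold and fix $I$.
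\begin{enumerate}
\item[(i)] Almost everywhere on $I\times[a,b]$, we have $c_I\le k_d\le C_I$, $\tau A\ge c_I$ and $j_d\ge c_I$.
\item[(ii)] Under (\ref{eq:regime}), $j_d(u,t)\ge(1-o(1))\rho(u)/2$ almost everywhere on $I\times[a,b]$, with a uniform $o(1)$.
\item[(iii)] For every bounded measurable $h$,
\[
\int_{\{u\in I\}}(h(y)-h(x))^2\Lambda(\dif x,\dif y)\ge c_I\delta\,\E\left[(h(X)-\bar h(U))^21_{\{U\in I\}}\right].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item[(a)] The density $k_d$. Fix $x$ with $u\in I$. Put $z=\zeta_d(u)$, $\Theta_1=\langle x/\|x\|,\Theta\rangle$ and $B=\langle x,\Theta\rangle/\sqrt{2L}$. For $y=x+W$ we have $\|y\|^2/d=z+\delta(R^2+2RB)$, that is,
\begin{equation}\label{eq:v}
R^2+2RB=v:=\frac{\zeta_d(u+\delta t)-\zeta_d(u)}\delta.
\end{equation}
For $t>0$ the solutions are $R=-B\pm D$ with $D=\sqrt{v+B^2}$. Hence the conditional density of $t$ given $\Theta$ is
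\begin{equation}\label{eq:k}
\zeta_d'(u+\delta t)\,\frac{\kappa(D-B)+\kappa(D+B)}{2D},
\end{equation}
and $k_d(u,t)$ is its expectation.

By Lemma \ref{lem:target} and $\delta\le2$, the numbers $z$, $v$ and $\zeta_d'(u+\delta t)$ lie in $[c_I,C_I]$ for $t\in[1/3,1]$. So (\ref{eq:k}) is at most $C_I$. The event $\Omega_0=\{\Theta_1^2\le2/d\}$ has probability at least $1/2$ by Markov's inequality. On $\Omega_0$ we have $B^2\le z/L\le C_I$, so (\ref{eq:k}) is at least $c_I$ there. This proves $c_I\le k_d\le C_I$.

Under (\ref{eq:regime}), $\E[B^2]=z/(2L)\to0$ and $v\to e^u$, uniformly on $I\times[a,b]$. Therefore $k_d(u,t)\to k(u):=e^{u/2}\kappa(e^{u/2})$ uniformly on this set.

\item[(b)] The mean weight. Write $\mu(u)=\E[w(x,x+W)]$. Outward proposals contribute $\int_a^bk_d(u,t)\dif t$. Since $p(x)w(x,y)\gamma(y-x)$ is symmetric, its inward part is the transpose of $\tau\Lambda$. Taking marginals, we obtain for almost every $u$
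\[
\frac{\mu(u)}\tau=\int\left\{k_d(u,t)+\frac{\rho_d(u-\delta t)}{\rho_d(u)}k_d(u-\delta t,t)\right\}\nu(\dif t).
\]
Apply Lemma \ref{lem:target} and (a) on a larger interval. It follows that $\mu/\tau\le C_I$ on every $I$, and that $\mu/\tau\to2k$ uniformly on $I$ under (\ref{eq:regime}), up to null sets.

\item[(c)] The factor $A$. Let $\mu^*=\max\{\mu(u),\mu(u+\delta t)\}$ and $\eta=e^{bL}/n$. Since $w\le e^{bL}$, both $S_x$ and $S_y$ have mean at most $n\mu^*$ and variance at most $ne^{bL}\mu^*$. By Jensen's inequality,
\[
\frac1A\le\frac1n\left\{e^{bL}+n\mu^*+\sqrt{\mathrm{Var}(S_x)+\mathrm{Var}(S_y)}\right\}\le\left(\sqrt\eta+\sqrt{\mu^*}\right)^2.
\]
Moreover,
\[
\frac\eta\tau\le\frac{2e^{-\tau L}}\tau\le6\sqrt{1+L}\exp\left(-\frac L{3\sqrt{1+L}}\right),
\]
which is bounded and tends to $0$ as $L\to\infty$. With (b) this gives $\tau A\ge c_I$, and $\tau A\ge(1-o(1))/(2k(u))$ under (\ref{eq:regime}). Now (i) and (ii) follow from $j_d=\tau A\rho_dk_d$.

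\item[(d)] The angle. Let $\theta$ be the angle between $x$ and $y=x+W$. The component of $y$ orthogonal to $x$ has squared length $2LR^2(1-\Theta_1^2)$, so
\[
\sin^2\theta=\frac{\delta R^2(1-\Theta_1^2)}{\zeta_d(u+\delta t)}.
\]
On $\Omega_0\cap\{t\in[a,b]\}$ we have $1-\Theta_1^2\ge1/3$. We also have $|R|\ge c_I$ there, by (\ref{eq:v}) and the bounds $v\ge c_I$ and $|B|\le C_I$. By (a), this event has probability at least $c_I\tau$. Thus
\[
\tau^{-1}\E\left[\sin^2\theta\,1_{\{t\in[a,b]\}}\right]\ge c_I\delta.
\]
Under $\Lambda$, conditionally on $(\|x\|,\|y\|,\theta)$, the directions of $x$ and $y$ form a uniformly distributed pair at angle $\theta$. Apply Lemma \ref{lem:sphere} to the restrictions of $h$ to the two spheres and integrate. This gives (iii).\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:limit}
Let Assumption \ref{ass} hold. Let $h_d:\R^d\to\R$ be uniformly bounded, with
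\[
\int_{\{u\in I\}}(h_d(y)-h_d(x))^2\Lambda(\dif x,\dif y)=o(\delta)
\]
for every $I$. Then every subsequence has a further subsequence along which $\bar h_d$ converges weakly$^*$ to some $h\in L^\infty(\R)$ and $\E[f(X)h_d(X)]\to\int f_\circ h\rho\,\dif u$ for every test function $f$.
\end{lemma}

\begin{proof}
Bounded sequences in $L^\infty(\R)$ have weakly$^*$ convergent subsequences. By Lemma \ref{lem:flow}(iii) and the tightness of $U$, we have $h_d(X)-\bar h_d(U)\to0$ in $L^2$. Hence
\[
\E[f(X)h_d(X)]=\int\bar f\,\bar h_d\,\rho_d\,\dif u+o(1).
\]
Any $k$ coordinates of $\sqrt d\,\Theta$ converge in law to $N_k(0,I_k)$, so $\bar f\to f_\circ$ pointwise and boundedly. By Lemma \ref{lem:target}, $\bar f\rho_d\to f_\circ\rho$ in $L^1$, and the claim follows.
\end{proof}

\begin{proposition}\label{prop:upper}
Under Assumption \ref{ass}, Algorithm A is weakly consistent with the rate $(d/L)^2$.
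\end{proposition}

\begin{proof}
\begin{enumerate}
\item[(a)] In this step we assume only that $M\delta\to\infty$. Let $K$ be the transition operator, fix a test function $f$, and let $h_d=(1+M(1-K))^{-1}f$. By (\ref{eq:res}), $h_d$ is uniformly bounded and $\Dir(h_d)=O(1/M)=o(\delta)$. By (\ref{eq:form}) and Lemma \ref{lem:flow}(i), Lemma \ref{lem:limit} applies. From any subsequence we can therefore extract one along which $\delta\to\delta_0$, $\tau\to\tau_0$, $\bar h_d\to h$ weakly$^*$, and
\[
(f,h_d)\to\ell:=\int f_\circ h\rho\,\dif u.
\]
For $\varphi\in C^1(\R)$ with compact support, put
\[
\psi_d(t)=\frac1\delta\int\varphi(u)\{\bar h_d(u+\delta t)-\bar h_d(u)\}\dif u=-\int_0^t\!\int\bar h_d(u)\varphi'(u-\delta s)\dif u\dif s.
\]
The inner integral on the right is bounded and converges for each $s$. So $\psi_d$ converges uniformly on $[0,1]$ to
\[
\psi(t)=-\int_0^t\!\int h(u)\varphi'(u-\delta_0s)\dif u\dif s.
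\]
By the Cauchy--Schwarz inequality and (\ref{eq:form}),
\begin{equation}\label{eq:dual}
\int\psi_d^2\,\dif\nu\le\frac{\Dir(h_d)}{\delta^2}\ \operatorname*{ess\,sup}_{t\in[a,b]}\int\frac{\varphi(u)^2}{j_d(u,t)}\dif u.
\end{equation}

\item[(b)] Now let $M\delta^2\to\infty$, which implies $M\delta\to\infty$. The right-hand side of (\ref{eq:dual}) tends to $0$ by Lemma \ref{lem:flow}(i). Hence $\psi$ vanishes on $[1-2\tau_0,1-\tau_0]$ for every $\varphi$.

If $\delta_0=0$, this says that $\int h\varphi'\dif u=0$, so $h$ is constant. If $\delta_0>0$, then $\tau_0\ge\delta_0/6>0$, and $\delta_0t$ is a period of $h$ for all $t$ in an interval of positive length. The periods form a group, so again $h$ is constant. In both cases $\ell=0$, because $\int f_\circ\rho\,\dif u=0$. Thus $(f,h_d)\to0$ along the whole sequence, and $\err(f,M)\to0$ by Lemma \ref{lem:res}(i).\qedhere
\end{enumerate}
\end{proof}

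Propositions \ref{prop:lower} and \ref{prop:upper} give the first main theorem.

\begin{theorem}\label{thm:rate}
Let Assumption \ref{ass} hold, and let $n=n(d)\ge1$ satisfy $L\le d$. If a reversible algorithm with $n$ proposals is weakly consistent with the rate $\alpha(d)$, then
\[
\liminf_{d\to\infty}\frac{\alpha(d)}{(d/L)^2}>0.
\]
Algorithm A is weakly consistent with the rate $(d/L)^2$.
\end{theorem}

\subsection{Optimal constant for reversible algorithms}

For a test function $f$, set
\begin{equation}\label{eq:sigma}
F(u)=\int_{-\infty}^uf_\circ(v)\rho(v)\dif v,\qquad\sigma_f^2=\int_{-\infty}^\infty\frac{F(u)^2}{\rho(u)}\dif u\in[0,\infty].
\end{equation}
The function $F$ is $C^1$ and vanishes at $\pm\infty$. If $\rho$ is log-concave, as it is for Student targets, then $F/\rho$ is bounded and $\sigma_f^2<\infty$. Let $M_T=\lceil T(d/L)^2\rceil$. Under (\ref{eq:regime}) we have $M_T\to\infty$ and $M_T\delta^2\to4T$. Let $\chi_r:\R\to[0,1]$ be smooth and compactly supported, with $\chi_r=1$ on $[-r,r]$ and $\int|\chi_r'|\dif u=2$.

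\begin{theorem}\label{thm:constant}
Let Assumption \ref{ass} and (\ref{eq:regime}) hold. Let $\err_*(f,M)$ be the infimum of $\err(f,M)$ over all reversible algorithms with $n$ proposals, and let $\err_A(f,M)$ be its value for Algorithm A. For every test function $f$,
\[
\lim_{T\to\infty}T\liminf_{d\to\infty}\err_*(f,M_T)=\lim_{T\to\infty}T\limsup_{d\to\infty}\err_A(f,M_T)=\sigma_f^2.
\]
Moreover, $\limsup_{d\to\infty}\err_A(f,M_T)\le\sigma_f^2/T$ for every $T>0$.
\end{theorem}

\begin{proof}
\begin{enumerate}
\item[(a)] The lower bound. Let $g\in C^1(\R)$ have a compactly supported derivative. For any reversible algorithm, (\ref{eq:step}) gives
\[
|g(U_1)-g(U_0)|\le\delta\sup_{|v-U_0|\le\delta}|g'(v)|+\delta\|g'\|_\infty V/L.
\]
Since $\delta\to0$ and $L\to\infty$, it follows that $M_T\Dir(g\circ u)\le2T\int(g')^2\rho\,\dif u+o(1)$, uniformly over algorithms. Apply the lower bound of Lemma \ref{lem:res}(ii) with the function $(g\circ u)/(2T)$, and use (\ref{eq:cov}). We obtain
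\[
T\liminf_{d\to\infty}\err_*(f,M_T)\ge2\int f_\circ g\rho\,\dif u-\int(g')^2\rho\,\dif u-\frac1T\int g^2\rho\,\dif u.
\]
Integration by parts gives $\int f_\circ g\rho\,\dif u=-\int Fg'\dif u$. Choose $g'=-\chi_rF/\rho$ and let $T\to\infty$. The right-hand side tends to $\int(2\chi_r-\chi_r^2)F^2/\rho\,\dif u$, and this tends to $\sigma_f^2$ as $r\to\infty$.

\item[(b)] The upper bound. We may assume that $\sigma_f^2<\infty$. Use step (a) of the proof of Proposition \ref{prop:upper} with $M=M_T$. Here $\delta_0=\tau_0=0$. By (\ref{eq:res}), $0\le M_T\Dir(h_d)\le(f,h_d)$, so $\ell\ge0$ and $\Dir(h_d)/\delta^2\le\ell/(4T)+o(1)$. Letting $d\to\infty$ in (\ref{eq:dual}) and using Lemma \ref{lem:flow}(ii), we get
\[
\left(\int h\varphi'\dif u\right)^2\le\frac\ell{2T}\int\frac{\varphi^2}\rho\dif u.
\]
Take $\varphi=\chi_rF$. As $r\to\infty$, $\varphi'=\chi_rf_\circ\rho+\chi_r'F$ tends to $f_\circ\rho$ in $L^1$. Hence $\ell^2\le\ell\sigma_f^2/(2T)$, so $\ell\le\sigma_f^2/(2T)$. The initial subsequence was arbitrary, and therefore $\limsup_d(f,h_d)\le\sigma_f^2/(2T)$. The upper bound of Lemma \ref{lem:res}(ii) gives $\limsup_d\err_A(f,M_T)\le\sigma_f^2/T$.
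\end{enumerate}
Since $\err_*\le\err_A$, the two bounds prove the theorem.
\end{proof}

The length of the increment in Algorithm A is spread over all multiples of $\sqrt L$, whereas the length of an isotropic normal increment is concentrated. When $n\to\infty$ this difference affects the rate.

\begin{proposition}\label{prop:normal}
Let Assumption \ref{ass} and (\ref{eq:regime}) hold. Suppose that every increment of a reversible algorithm with $n$ proposals has the law $N_d(0,s_d^2I_d)$, where $s_d>0$ is arbitrary. Then the algorithm is not weakly consistent with the rate $(d/L)^2$.
\end{proposition}

\begin{proof}
Put $\omega_d=ds_d^2/L$, and pass to a subsequence with $\omega_d\to\omega\in[0,\infty]$. By the Chernoff bounds for the chi-squared and normal distributions, with probability at least $1-ne^{-d/16}-ne^{-2L}\to1$ we have
\[
\|W_{1,i}\|^2\ge L\omega_d/2,\qquad\langle X_0,W_{1,i}\rangle\ge-2L\sqrt{\omega_dZ_0}\qquad(i=1,\ldots,n).
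\]
On this event, whichever candidate is selected,
\[
Z_0-Z_1\le\delta\left(2\sqrt{\omega_dZ_0}-\omega_d/4\right)^+.
\]
If $\omega>0$, choose $u_*\in\R$ with $e^{u_*+2}<\omega/64$. If $\omega=0$, let $u_*=0$. On $\{u_*\le U_0\le u_*+2\}$ the last bound is eventually $0$ in the first case, and is $o(\delta)$ in the second. By Lemma \ref{lem:target},
\[
\delta^{-1}(U_0-U_1)^+1_{\{u_*\le U_0\le u_*+2\}}\to0
\]
in probability.

Let $g(u)=\min\{(u-u_*)^+,1\}$ and $H=\delta^{-1}(g(U_0)-g(U_1))^+$. Then $H=0$ if $U_0<u_*$. If $U_0>u_*+2$, then $H=0$ unless $U_0-U_1>1$, and this has vanishing probability by Lemma \ref{lem:step}. Thus $H\to0$ in probability. Also $H\le1+V/L$, and $V/L\to0$ in $L^2$, so $\E[H^2]\to0$. By reversibility, $\Dir(g\circ u)=\delta^2\E[H^2]=o(\delta^2)$. Choose $M$ with $M\delta^2\to\infty$ and $M\Dir(g\circ u)\to0$. The claim follows from (\ref{eq:diffusive}) and Lemma \ref{lem:frozen}.
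\end{proof}

\subsection{Optimal rate without reversibility}

We now add a direction $s\in\{+,-\}$ to the state, so that the radius moves persistently. This is the lifting idea of \citet{DHN}. The rule for changing direction is that of \citet{TCV}, and \citet{KS} used the norm to guide a Metropolis chain on $\R^d$. The limiting equations below are those of a zig-zag process, as in \citet{BR}.

Let Assumption \ref{ass} hold and let $\delta\to0$. For each $i\ge1$, Lemma \ref{lem:flow}(i) gives $c_i>0$ such that $j_d\ge c_i$ almost everywhere on $[-i,i]\times[a,b]$ for large $d$. Fix a smooth function $\beta>0$ with $\beta(u)\le\min\{c_i,1/i\}$ for $i-1\le|u|\le i$. If integers $i_d\ge0$ tend to infinity slowly enough, then $\beta_d=\beta1_{(-i_d,i_d)}$ satisfies $\beta_d(u)\le j_d(u,t)$ almost everywhere. Define the thinned measure
\[
\tilde J=\frac{\beta_d}{j_d}J=\frac{\beta_d}{\rho_dk_d}\Lambda.
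\]
In the variables $(u,t)$ it is $\beta_d(u)\dif u\,\nu(\dif t)$. By rotation invariance, its first and second marginals are $r_+(u(x))P^d(\dif x)$ and $r_-(u(y))P^d(\dif y)$, where
\[
r_+(u)=\frac{\beta_d(u)}{\rho_d(u)},\qquad r_-(u)=\frac1{\rho_d(u)}\int\beta_d(u-\delta t)\nu(\dif t).
\]
Both are at most $1$ almost everywhere, since $\tilde J\le J$.

One step of \emph{Algorithm B} from $(x,s)$ is as follows.
\begin{enumerate}
\item Run one step of Algorithm A from $x$, with result $y$. If $u(y)-u(x)$ is non-zero and has sign $s$, move to $(y,s)$ with probability $\beta_d/j_d$. The ratio is evaluated at the pair $\{x,y\}$ in increasing order of $u$.
\item If no move was made, keep $x$ and reverse $s$ with probability $(r_{-s}-r_s)^+/(1-r_s)$, evaluated at $u(x)$.
\end{enumerate}
The probability of a move is $r_s$, and that of a reversal is $(r_{-s}-r_s)^+$.

\begin{proposition}\label{prop:lift}
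Let Assumption \ref{ass} hold and let $L=o(d)$. Algorithm B leaves invariant the product of $P^d$ and the uniform distribution on $\{+,-\}$. In stationarity its first component is an algorithm with $n$ proposals, and it is weakly consistent with the rate $d/L$.
\end{proposition}

\begin{proof}
\begin{enumerate}
\item[(a)] Invariance. Start from the product measure. Given $s=+$, the moves have the law $\tilde J$. Given $s=-$, they have the transposed law, by the reversibility of Algorithm A. After one step, the density with respect to the product measure is
\[
1-r_s+r_{-s}-(r_{-s}-r_s)^++(r_s-r_{-s})^+=1.
\]
The new position is $x$ or one of the $n$ candidates of Algorithm A, so Definition \ref{def:alg} is satisfied.

\item[(b)] Reduction to the radius. Let $K$ be the transition operator, let $M\delta\to\infty$, and put $h_d=(1+M(1-K))^{-1}f$ for a test function $f$. Write $h_{d,s}=h_d(\cdot,s)$. By (\ref{eq:res}) and the definition of $h_d$,
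\begin{gather*}
\frac14\sum_s\int(h_{d,s}(y)-h_{d,s}(x))^2\tilde J(\dif x,\dif y)\le\Dir(h_d)=o(\delta),\\
\|(K-1)h_d\|_\infty\le2\|f\|_\infty/M=o(\delta).
\end{gather*}
On $\{u\in I\}$ we have $\tilde J\ge c_I\Lambda$, so Lemma \ref{lem:limit} applies for both signs. From any subsequence we can extract one along which $\bar h_{d,\pm}\to h_\pm$ weakly$^*$ and
\[
(f,h_d)\to\frac12\int f_\circ(h_++h_-)\rho\,\dif u.
\]

\item[(c)] The limit is constant. Let $\varphi$ be smooth with compact support. For large $d$, $\beta_d=\beta$ near this support. Put $\beta^*(u)=\int\{\beta(u)-\beta(u-\delta t)\}\nu(\dif t)$. Integrate $(K-1)h_d(x,s)$ against $\varphi(u(x))P^d(\dif x)$. By rotation invariance, $h_{d,s}$ may be replaced by its spherical average. For $s=+$ and $s=-$ we obtain, respectively,
\begin{align*}
&\iint\bar h_{d,+}(u)\{(\varphi\beta)(u-\delta t)-(\varphi\beta)(u)\}\dif u\,\nu(\dif t)\\
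&\hspace{10em}+\int\varphi\,(\beta^*)^-(\bar h_{d,-}-\bar h_{d,+})\dif u=o(\delta),\\
&\iint\bar h_{d,-}(u)\{\varphi(u+\delta t)\beta(u)-\varphi(u)\beta(u-\delta t)\}\dif u\,\nu(\dif t)\\
&\hspace{10em}+\int\varphi\,(\beta^*)^+(\bar h_{d,+}-\bar h_{d,-})\dif u=o(\delta).
\end{align*}
Divide by $\delta\int t\,\nu(\dif t)$, which is at least $\delta/2$. The coefficients of $\bar h_{d,\pm}$ then converge uniformly and are supported in a fixed compact set. Hence, in the sense of distributions,
\[
\beta h_+'=(\beta')^-(h_+-h_-),\qquad\beta h_-'=(\beta')^+(h_+-h_-).
\]
Subtraction gives $(\beta(h_+-h_-))'=0$. Since $h_\pm$ are bounded and $\beta$ vanishes at infinity, $h_+=h_-$. Then $h_\pm'=0$, and the limit in (b) is $0$. Thus $(f,h_d)\to0$ along the whole sequence, and Lemma \ref{lem:res}(i) completes the proof.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{thm:nonrev}
Suppose that $Q$ is not a point mass. If an algorithm with $n$ proposals, reversible or not, is weakly consistent with the rate $\alpha(d)$, then
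\[
\liminf_{d\to\infty}\frac{\alpha(d)}{d/L}>0.
\]
If Assumption \ref{ass} holds and $L=o(d)$, Algorithm B attains the rate $d/L$.
\end{theorem}

\begin{proof}
Let $g=\arctan$. By stationarity, $g(U_1)-g(U_0)$ has mean zero. So Lemma \ref{lem:step} gives
\[
\E|g(U_m)-g(U_0)|\le m\,\E|g(U_1)-g(U_0)|=2m\,\E[(g(U_0)-g(U_1))^+]\le6m\delta.
\]
If $\alpha(d)\delta\to0$ along a subsequence, then $M=\lceil\sqrt{\alpha(d)/\delta}\rceil$ satisfies $M/\alpha(d)\to\infty$ and $M\delta\to0$. Lemma \ref{lem:frozen} gives a contradiction. The last claim is Proposition \ref{prop:lift}.
\end{proof}

Theorems \ref{thm:rate}, \ref{thm:constant} and \ref{thm:nonrev}, together with Proposition \ref{prop:normal}, prove Theorem \ref{thm:intro}.

\appendix

\section{Monte Carlo error and the resolvent}

The method of this section goes back to \citet{KV}. Let $(\xi_m)$ be a stationary Markov chain with transition operator $K$. For bounded $f$, define $\err(f,M)$ as before with $\xi_m$ in place of $X_m$, and set
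\[
h=(1+M(1-K))^{-1}f=\frac1{M+1}\sum_{i\ge0}\left(\frac M{M+1}\right)^iK^if.
\]
Since $\Dir(h)=(h,(1-K)h)$, we have
\begin{equation}\label{eq:res}
\|h\|_\infty\le\|f\|_\infty,\qquad\|h\|_2^2+M\Dir(h)=(f,h)\le\|f\|_\infty^2.
\end{equation}

\begin{lemma}\label{lem:res}
\begin{enumerate}
\item[(i)] We have $\err(f,M)\le11\,(f,h)$.
\item[(ii)] There is a universal sequence $\epsilon_M\to0$ such that, for every reversible chain and every $g\in L^2$,
\begin{align*}
\err(f,M)&\le2(f,h)+\epsilon_M\|f\|_2^2,\\
\err(f,M)&\ge4(f,g)-4\|g\|_2^2-2M\Dir(g)-\epsilon_M\|f\|_2^2.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) From $f=h+M(h-Kh)$ we get
\[
\frac1M\sum_{m=0}^{M-1}f(\xi_m)=\frac1M\sum_{m=0}^{M-1}h(\xi_m)+h(\xi_0)-h(\xi_M)+\sum_{m=0}^{M-1}\{h(\xi_{m+1})-Kh(\xi_m)\}.
\]
The last sum is a martingale with variance at most $2M\Dir(h)$. Hence $\err(f,M)^{1/2}\le3\|h\|_2+(2M\Dir(h))^{1/2}$. Now use the Cauchy--Schwarz inequality and (\ref{eq:res}).

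(ii) The error is the integral, against the spectral measure of $f$, of
\[
\Psi_M(\lambda)=\frac1{M^2}\sum_{i,j=0}^{M-1}\lambda^{|i-j|}=\frac{1+\lambda}x-\frac{2\lambda(1-\lambda^M)}{x^2},\qquad x=M(1-\lambda).
\]
Let $\Psi(x)=\int_0^1\!\int_0^1e^{-x|s-t|}\dif s\dif t=2(x-1+e^{-x})/x^2$. For bounded $x$, Riemann sum approximation shows that $\Psi_M(\lambda)-\Psi(x)\to0$ uniformly. For $x\ge1$, both terms are at most $6/x$ in absolute value. So $\epsilon_M:=\sup_{|\lambda|\le1}|\Psi_M(\lambda)-\Psi(x)|\to0$.

The inequalities $(2+x)e^{-x}\ge2-x$ and $(1+x)e^{-x}\le1$ for $x\ge0$ are equivalent to
\[
\frac2{2+x}\le\Psi(x)\le\frac2{1+x}.
\]
This gives the upper bound. It also gives the lower bound, because $(f,H^{-1}f)\ge2(f,g)-(g,Hg)$ for the positive operator $H=2+M(1-K)$.
\end{proof}

\section{Uniform pairs on the unit sphere}

Let $\Theta$ be uniform on the unit sphere of $\R^d$. Given $\Theta$, let $\Theta'$ be uniform among the unit vectors at angle $\theta$ from it. We use two classical facts, the Funk--Hecke formula and Laplace's integral for the Gegenbauer polynomials \citep[Chapter 2]{AH}. Together they state that the operator $g\mapsto\E[g(\Theta')|\Theta]$ multiplies every spherical harmonic of degree $j$ by
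\[
P_j=\E\left[(\cos\theta+\mathrm{i}\,\xi\sin\theta)^j\right],
\]
where $\xi$ is one coordinate of a uniform unit vector in $\R^{d-1}$.

\begin{lemma}\label{lem:sphere}
For $d\ge3$ and square integrable $g_1,g_2$,
\[
\E[(g_1(\Theta)-g_2(\Theta'))^2]\ge\tfrac12\sin^2\theta\ \mathrm{Var}(g_1(\Theta)).
\]
\end{lemma}

\begin{proof}
Since $|\cos\theta+\mathrm{i}\,\xi\sin\theta|\le1$, for $j\ge1$ we have
\[
|P_j|^2\le\cos^2\theta+\frac{\sin^2\theta}{d-1}\le1-\tfrac12\sin^2\theta=:r^2.
\]
Let $v_1$ and $v_2$ be the standard deviations of $g_1(\Theta)$ and $g_2(\Theta')$. Expansion in spherical harmonics shows that their covariance is at most $rv_1v_2$. So the left-hand side is at least $v_1^2+v_2^2-2rv_1v_2\ge(1-r^2)v_1^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Atkinson and Han(2012)]{AH}
K.~Atkinson and W.~Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Lecture Notes in Mathematics 2044. Springer, 2012.

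\bibitem[B\'edard et~al.(2012)]{BDM}
M.~B\'edard, R.~Douc and E.~Moulines. Scaling analysis of multiple-try MCMC methods. \emph{Stochastic Process. Appl.}, 122:758--786, 2012.

\bibitem[Bierkens and Roberts(2017)]{BR}
J.~Bierkens and G.~O. Roberts. A piecewise deterministic scaling limit of lifted Metropolis--Hastings in the Curie--Weiss model. \emph{Ann. Appl. Probab.}, 27:846--882, 2017.

\bibitem[Brockwell(2006)]{Br}
A.~E. Brockwell. Parallel Markov chain Monte Carlo simulation by pre-fetching. \emph{J. Comput. Graph. Statist.}, 15:246--261, 2006.

\bibitem[Caprio et~al.(2025)]{CPW}
R.~Caprio, S.~Power and A.~Q. Wang. Analysis of multiple-try Metropolis via Poincar\'e inequalities. arXiv:2504.18409, 2025.

\bibitem[Caracciolo et~al.(1994)]{CPS}
S.~Caracciolo, A.~Pelissetto and A.~D. Sokal. A general limitation on Monte Carlo algorithms of Metropolis type. \emph{Phys. Rev. Lett.}, 72:179--182, 1994. arXiv:hep-lat/9307021.

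\bibitem[Diaconis et~al.(2000)]{DHN}
P.~Diaconis, S.~Holmes and R.~M. Neal. Analysis of a nonreversible Markov chain sampler. \emph{Ann. Appl. Probab.}, 10:726--752, 2000.

\bibitem[Gagnon et~al.(2023)]{GMZ}
P.~Gagnon, F.~Maire and G.~Zanella. Improving multiple-try Metropolis with local balancing. \emph{J. Mach. Learn. Res.}, 24:1--59, 2023.

\bibitem[Glatt-Holtz et~al.(2026)]{GHKM}
N.~E. Glatt-Holtz, A.~J. Holbrook, J.~A. Krometis and C.~F. Mondaini. Mad props: parallelism in Markov chain Monte Carlo through the lens of the infinite proposal limit. arXiv:2605.21899, 2026.

\bibitem[Jarner and Roberts(2007)]{JR}
S.~F. Jarner and G.~O. Roberts. Convergence of heavy-tailed Monte Carlo Markov chain algorithms. \emph{Scand. J. Statist.}, 34:781--815, 2007.

\bibitem[Kamatani(2014)]{K14}
K.~Kamatani. Rate optimality of random-walk Metropolis algorithm in high-dimension with heavy-tailed target distribution. arXiv:1406.5392, 2014.

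\bibitem[Kamatani(2018)]{K18}
K.~Kamatani. Efficient strategy for the Markov chain Monte Carlo in high-dimension with heavy-tailed target probability distribution. \emph{Bernoulli}, 24:3711--3750, 2018.

\bibitem[Kamatani(2020)]{K20}
K.~Kamatani. Random walk Metropolis algorithm in high dimension with non-Gaussian target distributions. \emph{Stochastic Process. Appl.}, 130:297--327, 2020.

\bibitem[Kamatani and Song(2023)]{KS}
K.~Kamatani and X.~Song. Non-reversible guided Metropolis kernel. \emph{J. Appl. Probab.}, 60:955--981, 2023.

\bibitem[Kipnis and Varadhan(1986)]{KV}
C.~Kipnis and S.~R.~S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.}, 104:1--19, 1986.

\bibitem[Liu et~al.(2000)]{LLW}
J.~S. Liu, F.~Liang and W.~H. Wong. The multiple-try method and local optimization in Metropolis sampling. \emph{J. Amer. Statist. Assoc.}, 95:121--134, 2000.

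\bibitem[Pozza and Zanella(2024)]{PZ}
F.~Pozza and G.~Zanella. On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174, 2024.

\bibitem[Roberts et~al.(1997)]{RGG}
G.~O. Roberts, A.~Gelman and W.~R. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. \emph{Ann. Appl. Probab.}, 7:110--120, 1997.

\bibitem[Rockafellar(1970)]{Ro}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Tjelmeland(2004)]{Tj}
H.~Tjelmeland. Using all Metropolis--Hastings proposals to estimate mean values. Technical report, Norwegian University of Science and Technology, 2004.

\bibitem[Turitsyn et~al.(2011)]{TCV}
K.~S. Turitsyn, M.~Chertkov and M.~Vucelja. Irreversible Monte Carlo algorithms for efficient sampling. \emph{Physica D}, 240:410--414, 2011.

\bibitem[Wang and Yang(2025)]{WY}
Z.~Wang and J.~Yang. Stereographic multiple-try Metropolis. arXiv:2505.12487, 2025.

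\bibitem[Zanella(2020)]{Za}
G.~Zanella. Informed proposals for local MCMC in discrete spaces. \emph{J. Amer. Statist. Assoc.}, 115:852--865, 2020.

\end{thebibliography}

\end{document}
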